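\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How many strata does greedy refinement need?\\ An exact threshold for stratified sampling along a latent variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study stratified Monte Carlo estimators whose strata are intervals of a one-dimensional latent variable. Geraci, Schiavazzi and Zanoni proposed to build such strata heuristically, by repeatedly cutting the interval with the largest contribution to the variance. We ask how many strata this heuristic needs in order to compete with the best stratification into $k$ intervals. Under optimal allocation and with optimal cut points, the answer is exactly $3k-4$. With this many strata the variance is within a factor $O(k^4)$ of the optimum, for every square-integrable model and every encoder, and the exponent is sharp. The factor becomes an absolute constant when the model is monotone in the latent variable. With one stratum fewer no finite factor is possible, even for monotone models. For the other three variants of the heuristic, no number of strata gives a factor that is independent of the model. As an application, we compare the heuristic run on a surrogate with all measurable stratifications of the input domain, in any dimension.
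\end{abstract}

\section{Introduction}

Propagating uncertainty through a simulation usually means computing an expectation, at the price of one model run per sample. Let $X\sim\mu$ be a random input in $\R^d$, let $\Q\in L^2(\mu)$ be the model, and suppose that we want
\[
q=\Ex[\Q(X)].
\]
Plain Monte Carlo with $N$ runs has variance $\Var[\Q(X)]/N$. If the domain is divided into strata $D_1,\dots,D_S$ and the runs are allocated optimally \cite{Ney34}, the variance drops to
\begin{equation}\label{eq:neyman}
\frac1N\Bigl(\sum_{s=1}^S\mu(D_s)\sqrt{\Var[\Q(X)\mid X\in D_s]}\Bigr)^2 .
\end{equation}
The problem of choosing strata that make \eqref{eq:neyman} small goes back to Dalenius \cite{Dal50}. In one dimension it can be treated by asymptotic rules \cite{DaH59} or by dynamic programming \cite{BuD75}. In Monte Carlo integration one often refines the strata one cut at a time instead \cite{PrF90,STH15,PeK22}. The partitions are then nested, and their final size need not be fixed in advance.

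Geraci, Schiavazzi and Zanoni \cite{GSZ25} make the problem one-dimensional for any $d$. They map the input to the unit interval with a neural active manifold (NeurAM) \cite{ZGS25} and stratify that interval. In \cite[Section 2.3]{GSZ25} they propose a greedy heuristic for placing the cuts. It has four variants, since the allocation can be optimal or proportional, and the selected interval can be cut at its midpoint or at the best point. They note that a cut never increases the variance, and they find little difference between the two cutting rules in their experiment.

We ask how many strata the heuristic needs to come within a bounded factor of the best stratification into $k$ intervals. Cuts are never undone, so it is not clear that any number depending only on $k$ is enough. Our results are the following, where $k\ge2$.
\begin{itemize}
\item With optimal allocation and optimal cuts, $3k-4$ strata give a variance within a factor $O(k^4)$ of the optimum. Nothing is assumed about the accuracy of the encoder or the regularity of the model.
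\item If the model is monotone in the latent variable, as it is for the ideal NeurAM encoder, the factor is an absolute constant.
\item The number $3k-4$ is exact for every $k$: with $3k-5$ strata the ratio is unbounded, even over monotone models. The order $k^4$ is also attained.
\item For the other three variants and $k\ge3$, the ratio is unbounded for every number of strata.
\item Run on a surrogate, the heuristic competes with every measurable partition of $\R^d$ into $k$ strata, up to the error of the surrogate.
\end{itemize}

\paragraph{Outline} Section~\ref{sec:method} describes the heuristic and proves the upper bounds. Section~\ref{sec:surrogate} applies them to surrogate models. Section~\ref{sec:examples} constructs the models that give the lower bounds, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Stratified sampling by greedy refinement}\label{sec:method}

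Let $\mathcal E\colon\R^d\to\R$ be an encoder and let $\mathcal F$ be the distribution function of $\mathcal E(X)$, assumed continuous. Set $U=\mathcal F(\mathcal E(X))$ and $Y=\Q(X)$. We only use that $U$ is uniform on $[0,1]$ and that $\Ex[Y^2]<\infty$. We call the model \emph{monotone} if $Y$ is a monotone function of $U$. The strata are then bounded by level sets of $\Q$. This is the case for the ideal encoder $\mathcal E=\Q$ of \cite{GSZ25}.

With $\lambda$ denoting Lebesgue measure, define the \emph{cost} of a Borel set $A\subseteq[0,1]$ by
\[
c(A)=\lambda(A)\sqrt{\Var[Y\mid U\in A]},
\]
and let null sets have cost zero. The cost of a partition is the sum of the costs of its parts. By \eqref{eq:neyman}, the variance of the estimator is the square of this sum divided by $N$. As in \cite{GSZ25}, sample sizes are treated as real numbers. We write $\Opt_k$ for the least cost of a partition of $[0,1]$ into $k$ intervals, which is the value of problem (M1) in \cite{GSZ25}.

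Earlier guarantees for refinement concern other comparison classes or other costs. Carpentier and Munos \cite{CaM13} compete with the partitions in a prescribed hierarchy, as do Binev and DeVore \cite{BiD04} in adaptive approximation. Yu and Zhao \cite{YuZ26} use both greedy refinement and dynamic programming for stratification, and remark that the former can give worse strata. Greedy tree growing is also classical in quantization \cite{RiG91}. For sorted data and the mutual information objective, Bateni et al.\ \cite{BCE19} show that the gain from a set of cuts is submodular, so that greedy cuts recover a fraction $1-1/e$ of the best gain. For the squared error on the line, bottom-up merging is a constant-factor approximation \cite{GRS19}. We know of no earlier bound comparing greedy refinement with $\Opt_k$. The next example shows that submodularity is not available here.

\begin{example}
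Let $Y$ take the values $-1,0,1$ on consecutive intervals of lengths $\eta,1-2\eta,\eta$, with $\eta$ small. A cut at $\eta$ lowers the cost by about $(\sqrt2-1)\sqrt\eta$. If it is made after a cut at $1-\eta$, it lowers the cost by about $\sqrt\eta$, which is more.
\end{example}

\subsection{The heuristic and its cost function}

Let $(U',Y')$ be an independent copy of $(U,Y)$, and write $\Ex[\,\cdot\,;E]$ for the expectation restricted to an event $E$. Define
\[
\ip AB=\Ex[(Y-Y')^2;\,U\in A,\,U'\in B],\qquad
M(A)=\Ex\left[\begin{pmatrix}1&Y\\Y&Y^2\end{pmatrix};\,U\in A\right].
\]
Then $c(A)^2=\det M(A)=\frac12\ip AA$. Sets that share only endpoints are regarded as disjoint. For disjoint $A$ and $R$ we put
\[
b(A,R)=c(A\cup R)^2-c(R)^2=c(A)^2+\ip AR .
\]
Both $c$ and $b$ are nondecreasing under inclusion in each argument.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
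\item[(i)] If $A$ and $B$ are disjoint, then $c(A)+c(B)\le c(A\cup B)$.
\item[(ii)] If $A'\subseteq A$ and $R$ is disjoint from $A$, then $c(A')^2\,b(A,R)\le c(A)^2\,b(A',R)$.
\item[(iii)] For all sets $A,B,C,D$,
\[
\sqrt{\ip AC\ip BD}\le\sqrt{\ip AB\ip CD}+\sqrt{\ip AD\ip BC}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) is Minkowski's inequality for determinants, which says that $\sqrt{\det}$ is superadditive and concave on positive semidefinite $2\times2$ matrices.

In (ii) we may assume $c(A')>0$. Direct computation gives $\ip AR/c(A)^2=\operatorname{tr}(M(A)^{-1}M(R))$. Since $M(A)^{-1}\preceq M(A')^{-1}$, this quantity is at most $\ip{A'}R/c(A')^2$. Adding $1$ to both sides gives (ii).

Statement (iii) is a form of Ptolemy's inequality. Start from the identity
\[
(y_1-y_3)(y_2-y_4)=(y_1-y_2)(y_3-y_4)+(y_1-y_4)(y_2-y_3),
\]
insert four independent copies of $Y$, restrict their latent variables to $A,B,C,D$ respectively, and apply the triangle inequality in $L^2$.
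\end{proof}

An \emph{optimal cut} of an interval $I=[l,r]$ divides it into $I'=[l,a]$ and $I''=[a,r]$, where $a\in(l,r)$ minimizes $c(I')+c(I'')$. Such a point exists, because this sum is continuous in $a$ and is largest at the endpoints. The heuristic of \cite{GSZ25}, for optimal allocation and optimal cuts, is the following.
\begin{quote}
\textbf{Algorithm 1.} Start from the single stratum $[0,1]$. Until there are $S$ strata, select a stratum of largest cost and replace it by the two parts of an optimal cut.
\end{quote}
We denote by $H_S$ the cost of the resulting partition. It is nonincreasing in $S$. All our results hold however ties are broken.

\subsection{Progress made by one cut}

For the rest of this section, fix $k\ge2$ and an optimal partition $J_1,\dots,J_k$, and write $\delta=\Opt_k$. We call the $J_i$ the \emph{reference intervals}, and the $k-1$ points between them the \emph{boundaries}. We first show that cutting an expensive interval removes a definite fraction of its cost.

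\begin{lemma}\label{lem:progress}
Let $I',I''$ be the parts of an optimal cut of an interval $I$ with $c(I)>0$. Then
\begin{equation}\label{eq:progress}
\bigl(c(I')+c(I'')\bigr)^2\le\Bigl(1-\frac1K\Bigr)c(I)^2
\end{equation}
holds with $K=4(k-1)^2$ if $c(I)\ge2\delta$, and with $K=9$ if the model is monotone.
\end{lemma}
\begin{proof}
Let $\Ex_I$ denote expectation given $U\in I$, and let $Z$ be $Y$ standardized to mean $0$ and variance $1$ under $\Ex_I$. For $B\subseteq I$ set
\[
w(B)=\Ex_I[1+Z^2;\,U\in B],\qquad z(B)=\Ex_I[(1+\mathrm iZ)^2;\,U\in B]\in\mathbb C .
\]
Then $w(I)=2$, $z(I)=0$, and
\begin{equation}\label{eq:wz}
w(B)^2=|z(B)|^2+\bigl(2c(B)/c(I)\bigr)^2 .
\end{equation}
If $B,B'$ are the parts of any cut of $I$, then $|z(B)|=|z(B')|$. By \eqref{eq:wz} and the triangle inequality in the plane,
\[
(2|z(B)|)^2+\Bigl(\frac{2c(B)+2c(B')}{c(I)}\Bigr)^2\le\bigl(w(B)+w(B')\bigr)^2=4 .
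\]
It therefore suffices to show $\zeta^2\ge1/K$, where $\zeta$ is the largest value of $|z(B)|$ over all cuts. A subinterval of $I$ has $|z|\le\zeta$ if it shares an endpoint with $I$, and $|z|\le2\zeta$ in any case.

Suppose that $c(I)\ge2\delta$. By \eqref{eq:wz} we have $|z(B)|\ge w(B)-2c(B)/c(I)$, and so
\[
2(k-1)\zeta\ge\sum_{i=1}^k|z(I\cap J_i)|\ge2-\frac{2\delta}{c(I)}\ge1 .
\]

Suppose instead that the model is monotone. The events $Z<-1$, $|Z|\le1$ and $Z>1$ correspond to consecutive subintervals, so taking real parts of $z$ gives $\Ex_I|1-Z^2|\le4\zeta$. The events $Z<0$ and $Z\ge0$ and the imaginary parts give $\Ex_I|2Z|\le2\zeta$. Since $1+Z^2\le|1-Z^2|+|2Z|$, we get $2\le6\zeta$.
\end{proof}

\subsection{Counting the expensive cuts}

Consider any finite sequence of optimal cuts starting from $[0,1]$, with the intervals selected in any order. Call every interval that appears a \emph{cell}. In this subsection we assume that every cell that is cut has positive cost and satisfies \eqref{eq:progress}, for a fixed $K\ge1$.

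A cell is \emph{long} if its interior contains at least two boundaries, and \emph{short} otherwise. Let $t$ and $t'$ be the first and last boundaries in the interior of a long cell. A cut of this cell at $a$ is a \emph{left trim at $t$} if $a\le t$, a \emph{right trim at $t'$} if $a\ge t'$, and \emph{central} otherwise. Once $t$ is the first boundary of a cell, it is the first boundary of every later cell that has it in its interior. Hence the trims at a given boundary are either all left trims or all right trims.

A trim need not separate any boundaries, so we cannot limit the number of trims by counting boundaries. The next lemma shows that only two trims at each boundary can be expensive. We state it for left trims, the other case being symmetric.

\begin{lemma}\label{lem:trims}
Let $I_1\supset\dots\supset I_m$ be the cells that receive a left trim at $t$, and let $J$ be the reference interval that ends at $t$. Let $A_j$ and $R_j$ be the parts of $I_j$ to the left and to the right of $t$, and let $A_{m+1}$ be the interval between the last trim and $t$. Then
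\[
\sum_{j=3}^mc(I_j)\le20K\,c(J).
\]
Moreover, if $m\ge2$, then
\begin{equation}\label{eq:negligible}
b(A,R)\le4K\,c(J)^2\qquad\text{for all }A\subseteq A_3,\ R\subseteq R_2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $x_j=c(I_j)$ and $\alpha_j=c(A_j)$, so that $c(J)\ge\alpha_1\ge\alpha_2\ge\cdots$. The right part of the $j$-th trim is $A_{j+1}\cup R_j$, and $R_{j+1}\subseteq R_j$. By \eqref{eq:progress},
\begin{equation}\label{eq:t1}
x_j^2/K\le x_j^2-c(A_{j+1}\cup R_j)^2=b(A_j,R_j)-b(A_{j+1},R_j).
\end{equation}
The trim is at least as good as a cut at $t$. Thus
\begin{equation}\label{eq:t2}
c(A_{j+1}\cup R_j)\le\alpha_j+c(R_j),\qquad\text{and hence}\qquad b(A_{j+1},R_j)\le2\alpha_jx_j .
\end{equation}
Lemma~\ref{lem:basic}(ii) for $A_{j+1}\subseteq A_j$, together with \eqref{eq:t1} and \eqref{eq:t2}, gives the first inequality below. The second follows from \eqref{eq:t1} at index $j+1$, the monotonicity of $b$, and \eqref{eq:t2}:
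\begin{equation}\label{eq:t3}
\alpha_{j+1}^2\le2K\alpha_j^3/x_j,\qquad x_{j+1}^2\le2K\alpha_jx_j .
\end{equation}
When we multiply them, the possibly large number $x_j$ cancels, and we obtain
\[
\alpha_{j+1}x_{j+1}\le2K\alpha_j^2 .
\]
For $j=1$, this and \eqref{eq:t2} give $b(A_3,R_2)\le4K\alpha_1^2$, which proves \eqref{eq:negligible}. With the second inequality in \eqref{eq:t3}, it also gives $x_j\le2K\alpha_{j-2}$ for $3\le j\le m$.

Fix such a $j$. If $\alpha_{j+1}\le\alpha_{j-2}/2$, then $x_j\le4K(\alpha_{j-2}-\alpha_{j+1})$. Otherwise $\alpha_j<2\alpha_{j+1}$, and \eqref{eq:t1}, Lemma~\ref{lem:basic}(ii) and \eqref{eq:t2} yield
\[
\frac{x_j^2}K\le\Bigl(\frac{\alpha_j^2}{\alpha_{j+1}^2}-1\Bigr)2\alpha_jx_j\le12(\alpha_j-\alpha_{j+1})x_j .
\]
In both cases $x_j\le4K(\alpha_{j-2}-\alpha_j)+12K(\alpha_j-\alpha_{j+1})$. The sum over $j$ telescopes to at most $20K\alpha_1$.
\end{proof}

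\begin{proposition}\label{pro:count}
Apart from at most $3k-5$ exceptions, the cells that are cut have total cost at most $50K\delta$.
\end{proposition}
\begin{proof}
\emph{Step 1: short cells.} The maximal short cells are disjoint. If one of them has a boundary $t$ in its interior, we call it the \emph{closing cell} of $t$. When a closing cell $I$ is cut, comparison with a cut at $t$ shows that its two parts cost at most $\sum_ic(I\cap J_i)$ in total. Any other maximal short cell $I$ lies in one reference interval, so it has cost $\sum_ic(I\cap J_i)$ itself. By Lemma~\ref{lem:basic}(i), these quantities add up to at most $\delta$. Each further generation of cells loses a factor $\theta=\sqrt{1-1/K}$, and $1/(1-\theta)\le2K$. Hence all short cells other than closing cells have total cost at most $2K\delta$.

\emph{Step 2: marking.} For each boundary $t$, list in order the cells trimmed at $t$, followed by the closing cell of $t$ if it exists and is cut. Mark the first two entries of each list. Let $J,J'$ be the reference intervals adjacent to $t$. If the closing cell is listed and unmarked, then there were at least two trims, and by \eqref{eq:negligible} it costs at most $2K(c(J)+c(J'))$. By Lemma~\ref{lem:trims}, the unmarked entries of the list therefore cost at most $22K(c(J)+c(J'))$. The sum over all boundaries is at most $44K\delta$.

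Mark also every cell that receives a central cut. To count these cells, sum $\max(\nu-1,0)$ over the current partition, where $\nu$ is the number of boundaries in the interior of a cell. This sum starts at $k-2$, never increases, and drops at each central cut. So there are at most $k-2$ central cuts.

We have marked at most $2(k-1)+(k-2)=3k-4$ cells, and the other cut cells cost at most $46K\delta$ in total. It remains to show that, if exactly $3k-4$ cells are marked, one of them costs at most $4K\delta$.

\emph{Step 3: the last central cut.} Assume that $3k-4$ cells are marked. Every boundary is then trimmed at least once, so $k\ge3$, and there are exactly $k-2$ central cuts. By the count above, the last of them is made in a cell $I$ with exactly two interior boundaries $t<t'$. Write $I=A\cup J\cup B$ from left to right, with $J=[t,t']$. Each of $A,J,B$ costs at most $\delta$. The cut divides $J$ into $J_-$ and $J_+$, and it creates the closing cells $A\cup J_-$ and $J_+\cup B$. All trims at $t$ or $t'$ were made in cells containing $I$. They are therefore left trims at $t$ and right trims at $t'$.

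If both boundaries were trimmed at least twice, then \eqref{eq:negligible} gives
\[
c(I)^2=c(J)^2+b(B,J)+b(A,J\cup B)\le(1+8K)\delta^2,
\]
and $I$ is the required cell. If $t$ was trimmed at least twice and $t'$ once, then $J_+\cup B$ is marked. Comparison with a cut at $t'$ shows that it costs at most
\[
c(A\cup J)+c(B)\le(\sqrt{1+4K}+1)\delta\le4K\delta .
\]
The case in which $t$ and $t'$ exchange roles is symmetric.

Finally, suppose that each boundary was trimmed once. Then both closing cells are marked. Let $u=c(A\cup J_-)$ and $v=c(J_+\cup B)$, and assume for contradiction that $u,v>4\delta$. Put $y=c(J\cup B)$ and $y_0=u+v-\delta$. Comparison with cuts at $t'$ and at $t$ gives $c(A\cup J)\ge y_0$ and $s:=y/y_0\ge1$. Expanding $c(A\cup J)^2$ and $y^2$, and using $2\delta(u+v)\le uv$, we find
\begin{align*}
\ip A{J_+}&\ge y_0^2-u^2-\delta^2\ge v(u+v),\\
\ip{J_-}B&\ge y^2-v^2-\delta^2\ge s^2(y_0^2-v^2-\delta^2)\ge s^2u(u+v).
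\end{align*}
The later of the two trims was made in a cell whose only interior boundaries are $t$ and $t'$. It produced $I$, since any cut in between would be another trim at $t$ or $t'$. By symmetry we may assume that it is the trim at $t$. Then \eqref{eq:t2} gives $c(I)\le\delta+y$, and since $y>7\delta$,
\[
\ip AB\le c(I)^2-y^2\le\delta^2+2\delta y\le y^2 .
\]
We also have $\ip A{J_-}\le u^2$, $\ip{J_+}B\le v^2$ and $\ip{J_-}{J_+}\le\delta^2$. Lemma~\ref{lem:basic}(iii) for the sets $A,J_-,J_+,B$ now gives
\[
s(u+v)\sqrt{uv}\le uv+\delta y\le\tfrac12(u+v)\sqrt{uv}+\tfrac14s(u+v)\sqrt{uv},
\]
which is impossible. Hence $\min(u,v)\le4\delta$.
\end{proof}

\subsection{Analysis of the variance}

We can now compare the heuristic with the optimum. Variance ratios are the squares of the cost ratios below.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $S\ge3k-4$. For every square-integrable model and every encoder, Algorithm~1 satisfies
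\[
H_S\le200k^2\,\Opt_k .
\]
If the model is monotone, then $H_S\le450\,\Opt_k$.
\end{theorem}
\begin{proof}
We may take $S=3k-4$. In the general case, let $K=4(k-1)^2$ and call a cell expensive if its cost exceeds $2\delta$. In the monotone case, let $K=9$ and call a cell expensive if its cost is positive.

Suppose that some final stratum is expensive. By the selection rule, each of the $3k-5$ cells cut by the algorithm costs at least as much as every final stratum, so these cells are expensive too. Continue the sequence by making one optimal cut in each expensive final stratum. By Lemma~\ref{lem:progress}, Proposition~\ref{pro:count} applies to the extended sequence. The cells cut by the algorithm are its $3k-5$ most costly cut cells. The remaining ones, which are the expensive final strata, thus cost at most $50K\delta$ in total.

In the monotone case this gives $H_S\le450\delta$. In the general case the other strata add at most $2S\delta$, and $200(k-1)^2+2(3k-4)\le200k^2$.
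\end{proof}

\begin{remark}
The algorithm does not use $k$. A single run therefore gives nested partitions that satisfy Theorem~\ref{thm:main} for all $k$ at once.
\end{remark}

\section{Application to surrogate models}\label{sec:surrogate}

In practice the costs are computed from a cheap surrogate, as suggested in \cite{GSZ25}. Let $\widetilde Y$ be the value of the surrogate at $X$, and assume that $\Ex[(Y-\widetilde Y)^2]\le\varepsilon$. For NeurAM, one may take $\varepsilon$ to be the value of the population loss. We use $\widetilde Y$ itself as the latent variable, breaking ties at random if its law has atoms. Then $\widetilde Y$ is a nondecreasing function of $U$, whatever the quality of the training.

Run Algorithm~1 for $\widetilde Y$, and denote its costs by $\widetilde c$, $\widetilde H_S$ and $\widetilde{\Opt}_k$. On the resulting strata $A_1,\dots,A_S$ we use a hybrid allocation of the kind studied in \cite{PeK22},
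\[
N_s=\frac N2\Bigl(\frac{\widetilde c(A_s)}{\widetilde H_S}+\lambda(A_s)\Bigr),
\]
with $N_s=N\lambda(A_s)$ if $\widetilde H_S=0$. Let $\widehat q$ be the stratified estimator that evaluates the true model on these samples. It is unbiased. Let $V_k$ be the infimum of the variance \eqref{eq:neyman} over \emph{all} measurable partitions of $\R^d$ into at most $k$ strata. These partitions may depend on $\Q$ in any way.

\begin{theorem}\label{thm:surrogate}
There is an absolute constant $C$ such that, for all $k\ge1$ and $S\ge6k$,
\[
\Var[\widehat q\,]\le C\Bigl(\frac kS\Bigr)^2\Bigl(V_k+\frac\varepsilon N\Bigr)+\frac{4\varepsilon}N .
\]
\end{theorem}
\begin{proof}
We first pass from measurable strata to intervals. Take a partition $\{D_i\}$ into at most $k$ sets of positive measure. Let $m_i$ and $\sigma_i$ be the mean and standard deviation of $\widetilde Y$ on $D_i$. For $s_i>\sigma_i$ define
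\[
f_i(y)=\frac12\Bigl(\frac{(y-m_i)^2}{s_i}+s_i\Bigr).
\]
Then $\Ex[f_i(\widetilde Y);X\in D_i]\le\mu(D_i)s_i$. By the inequality of arithmetic and geometric means, $\widetilde c(A)\le\Ex[f_i(\widetilde Y);U\in A]$ for every $A$ and $i$. The lower envelope of $k$ continuous functions on $\R$, any two of which agree at no more than two points, has at most $2k-1$ pieces \cite{DaS65}. Applied to the distinct parabolas $f_i$, this gives a partition of $[0,1]$ into at most $2k-1$ intervals whose surrogate cost is at most
\[
\Ex[\min_if_i(\widetilde Y)]\le\sum_i\mu(D_i)s_i .
\]
Let $s_i\downarrow\sigma_i$. By the triangle and Cauchy--Schwarz inequalities, $\sum_i\mu(D_i)\sigma_i$ exceeds the corresponding sum for $Y$ by at most $\sqrt\varepsilon$. Hence
\[
\widetilde{\Opt}_{2k}\le\sqrt{NV_k}+\sqrt\varepsilon .
\]

Next we subdivide. Let $I$ be an interval with $\widetilde c(I)>0$, and define $Z$ and $w$ from $\widetilde Y$ as in Lemma~\ref{lem:progress}. Divide $I$ into at most $n$ subintervals $B$, on each of which $\arctan Z$ varies by at most $\pi/n$. The identity
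\[
(y-y')^2=(1+y^2)(1+y'^2)\sin^2(\arctan y-\arctan y')
\]
gives $\widetilde c(B)/\widetilde c(I)\le\pi w(B)/(\sqrt2\,n)$. Since $w(I)=2$, it follows that $\widetilde{\Opt}_{2kn}\le(5/n)\,\widetilde{\Opt}_{2k}$. Take $n=\lfloor S/(6k)\rfloor\ge S/(12k)$. The monotone case of Theorem~\ref{thm:main}, with $2kn$ in place of $k$, yields
\[
\widetilde H_S\le450\cdot60\,\frac kS\bigl(\sqrt{NV_k}+\sqrt\varepsilon\bigr).
\]

Finally, $c(A_s)^2\le2\,\widetilde c(A_s)^2+2\lambda(A_s)\,\Ex[(Y-\widetilde Y)^2;U\in A_s]$. With our allocation this gives
\[
\Var[\widehat q\,]=\sum_{s=1}^S\frac{c(A_s)^2}{N_s}\le\frac{4\widetilde H_S^2+4\varepsilon}N,
\]
and the claim follows.
\end{proof}

\begin{remark}
For uniform strata, \cite[Corollary 2.6]{GSZ25} gives the bound $L^2/(6S^2N)+2S\varepsilon/N$, where $L$ is the Lipschitz constant of the surrogate as a function of $U$. Theorem~\ref{thm:surrogate} needs no Lipschitz condition, and its error term does not grow with $S$. For an exact surrogate, it shows that a fixed multiple of $k$ greedy strata is at least as good as the best $k$ strata of any shape.
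\end{remark}

\section{Worst-case examples}\label{sec:examples}

The models in this section have the form $Y=g(U)$ for a step function $g$. They can be realized on $[0,1]^d$ with the encoder $\mathcal E(x)=x_1$. When a cut point moves within one step, the matrices $M$ of the two parts change affinely. The cost of the cut is therefore concave on each step. In particular, a point inside a step can be an optimal cut only if both ends of that step also attain the minimum. This lets us identify optimal cuts by comparing finitely many points.

\subsection{Sharpness of the number of strata}

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and every $L>0$ there is a monotone model with $H_{3k-5}>L\,\Opt_k$.
\end{theorem}
\begin{proof}
For $k=2$, take a function with two steps. Let $k\ge3$ and fix $\eta>0$.

\emph{Step 1: step functions as planar vectors.} Represent a step of length $p$ and value $y$ by the vector $\sqrt p\,(1,y)$, and write $[v,v']=\det(v,v')$. A run of steps has cost
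\[
c(v_1,\dots,v_n)=\Bigl(\sum_{i<j}[v_i,v_j]^2\Bigr)^{1/2}.
\]
We use this formula for arbitrary sequences in $\R^2$. Call a sequence \emph{positive} if $[v_i,v_j]>0$ whenever $i<j$. A positive sequence lies in the open half-plane where $[v_1,\cdot\,]+[\,\cdot,v_n]>0$. After a linear map of determinant one, it therefore represents an increasing step function on $[0,1]$ with the same costs.

Call a sequence with $n\ge3$ \emph{closed} if $v_n$ is a negative multiple of $v_1$ and all other determinants $[v_i,v_j]$ with $i<j$ are positive. To \emph{open} it, add a small positive multiple of $v_2$ to $v_1$. The result is positive, and $\omega=[v_1,v_n]$ tends to zero with the perturbation. The \emph{influence} of an end vector is the decrease in cost when it is deleted.

We define \emph{good} sequences recursively. A single vector is good. A pair is good if its cost exceeds $1$. A longer sequence is good if, among the cuts between consecutive vectors, exactly one has the least cost, and both of its parts are good. Goodness is preserved by small perturbations, and a good sequence of two or more vectors costs more than $1$. All these notions are invariant under reversing the sequence and reflecting the plane, which we call \emph{flipping}.

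\emph{Step 2: adding one vector.} Let $(v_1,\dots,v_n)$ be closed and good, and let $v_1$ have influence less than $\eta$. Open the sequence and prepend
\[
v_0=-(\eta/\omega)\,v_n .
\]
The new sequence is closed and $[v_0,v_1]=\eta$. Let $\omega\to0$, so that $[v_0,v_2]\to\infty$. The cut after $v_0$ costs $c(v_1,\dots,v_n)$. The cut after $v_1$ costs $\eta+c(v_2,\dots,v_n)$, which is more, and the costs of all later cuts diverge. So the new sequence is good for small $\omega$.

Its total cost diverges, while the determinants involving $v_n$ stay bounded. Hence the influence of $v_n$ tends to zero. Since $\sum_j[v_0,v_j]^2$ diverges and $c(v_1,\dots,v_n)$ stays bounded, for small $\omega$ we also have
\begin{equation}\label{eq:double}
c(v_0,v_0,v_1,\dots,v_n)>2+c(v_0,v_1,\dots,v_n).
\end{equation}

\emph{Step 3: adding two more vectors.} Fix a sequence $(v_0,\dots,v_n)$ produced by Step 2, and write $v_n=-\kappa v_0$. Open it, now with $\omega=[v_0,v_n]$, and prepend
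\[
v_{-2}=-(2/\omega^2)\,v_n,\qquad v_{-1}=\omega v_0-v_n/\kappa .
\]
We have $[v_{-2},v_{-1}]=2$ and, for $j\ge0$,
\[
[v_{-2},v_j]=\frac2{\omega^2}[v_j,v_n],\qquad [v_{-1},v_j]=\omega[v_0,v_j]+\frac1\kappa[v_j,v_n].
\]
So the new sequence is closed. As $\omega\to0$, we have $v_{-1}-v_0\to0$ and $[v_{-2},v_0]\to\infty$. The cut after $v_{-1}$ costs $2+c(v_0,\dots,v_n)$. By \eqref{eq:double} the cut after $v_{-2}$ eventually costs more, and the costs of all other cuts diverge. So the new sequence is good for small $\omega$. As before, the influence of $v_n$ tends to zero. Moreover $c(v_{-1},v_0,v_1)\to\sqrt2\,\eta$.

\emph{Step 4: induction.} We claim that for each $k\ge3$ there is a closed good sequence of $3k-6$ vectors with the following properties. It consists of $k$ consecutive blocks, each of cost less than $2\eta$. Its first and last blocks are single vectors, and one of these has influence less than $\eta$.

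For $k=3$, take $(T,0),(0,1),(-2,0)$ with $T$ large. The last vector has influence $\sqrt{T^2+4}-T$. To pass from $k$ to $k+1$, flip if necessary so that $v_1$ has small influence, and apply Steps 2 and 3. Replace the block $(v_1)$ by the two blocks $(v_{-2})$ and $(v_{-1},v_0,v_1)$. Sufficiently small openings preserve all the strict inequalities, and the claim follows.

Now take the sequence for $k$, apply Step 2 at the end with small influence, flip, and apply Step 2 again. Put each new vector in the block of its neighbor, and open the result. We obtain a positive good sequence of $3k-4$ vectors in $k$ blocks, each of cost less than $2\eta$. The corresponding increasing step function has $\Opt_k<2k\eta$.

As long as some stratum has two or more steps, Algorithm~1 selects such a stratum. By goodness and concavity, it cuts it at a jump into two good sequences. With $3k-5$ strata, one stratum still has two steps, so $H_{3k-5}>1$. It remains to choose $\eta<1/(2kL)$.
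\end{proof}

\begin{remark}
The jumps are not essential. Interval costs depend continuously on the endpoints and on $g\in L^2$, so limits of runs of the algorithm for approximations of $g$ are runs for $g$. The strict inequalities above thus persist for smooth, strictly increasing functions close to $g$. Theorem~\ref{thm:lower} therefore holds for smooth models with the ideal encoder.
\end{remark}

\subsection{Sharpness of the ratio for arbitrary encoders}

\begin{proposition}\label{pro:ratio}
Let $m\ge1$, $k\ge10m+2$ and $S\ge6$. There is a model with $H_S>0$ and
\[
H_S\ge\frac{m^3}{2S}\,\Opt_k .
\]
In particular, the worst ratio $H_{3k-4}/\Opt_k$ has order $k^2$, and the worst variance ratio has order $k^4$.
\end{proposition}
\begin{proof}
Costs scale linearly with length, so we need not normalize the total length. A \emph{pair of length $j$} is a step of value $1$ followed by a step of value $-1$, both of length $j$. Let the block $B_0$ consist of an end zone of $S$ pairs of length $1$, then a middle zone of $4m$ pairs of lengths
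\[
1,1,2,2,\dots,m,m,m,m,\dots,2,2,1,1,
\]
and then a second end zone of $S$ pairs of length $1$. Append blocks $B_1,\dots,B_m$, where $B_i$ has two steps of length $m^2$ with values $iT\pm1$. Each of these blocks costs $2m^2$. Taking the two end zones and all other individual steps as strata gives $\Opt_k\le4S$.

For large $T$, the algorithm begins by separating the blocks. Indeed, a union of two or more blocks has cost of order $T$. After division by $T$, the cost of a cut converges to that for the function equal to $i$ on $B_i$. This limit is strictly concave on each block, because both squared costs are affine in the cut point and at least one is not constant. There are finitely many jumps, so for large $T$ every optimal cut falls between two blocks.

Consider a subinterval of $B_0$ on which the values $\pm1$ occupy lengths $P_\pm$. Its cost is $2\sqrt{P_+P_-}=P_++P_--h$, where
\[
h=\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\le\frac{(P_+-P_-)^2}{4\min(P_+,P_-)} .
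\]
An optimal cut thus maximizes the sum of $h$ over its two parts. Let $I$ be obtained from $B_0$ by removing fewer than $S$ unit steps from its ends. Removing one more gives a sum of at least $1$.

On the other hand, every initial or final run of at least two steps of $I$ has $h<1/2$. If the run stays in its end zone, then $h\le1/4$. Otherwise, let it stop in a pair of length $j$. Then $|P_+-P_-|\le j+1$ and $\min(P_+,P_-)\ge S/2+j(j-1)$, so
\[
h\le\frac{(j+1)^2}{2S+4j(j-1)}<\frac12 ,
\]
the last inequality being equivalent to $(j-2)^2+S>5$. Hence every optimal cut of $I$ removes a single unit step.

Such an interval $I$ contains the middle zone, so $c(I)\ge4m(m+1)>2m^2$. The algorithm therefore never cuts inside $B_1,\dots,B_m$, and $H_S\ge2m^3$. The last assertion follows by taking $m=\lfloor(k-2)/10\rfloor$ and using Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison with the other variants}

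Under proportional allocation, $N$ times the variance is the sum of $e(A)=\lambda(A)\Var[Y\mid U\in A]$ over the strata. The heuristic of \cite{GSZ25} then uses $e$ in place of $c$. For either allocation, the optimal cut can be replaced by the midpoint.

\begin{proposition}
Fix $S\ge1$ and $k\ge3$. For each of these three variants, the variance with $S$ strata is not bounded by any model-independent multiple of the least variance of $k$ intervals under the same allocation.
\end{proposition}
\begin{proof}
For midpoint cuts, let $g$ be the indicator of $[1/3,1]$. Two intervals give variance zero, whereas every finite dyadic partition gives positive variance.

For proportional allocation with optimal cuts, divide $[0,1/4]$ into $S$ equal steps. Let $f=\theta^j$ on the $j$-th step and $f=0$ elsewhere. Let $g$ be $f$ plus a spike of height $\eta^{-1/2}$ on $[1/2,1/2+\eta]$. Cutting at the two ends of the spike gives total cost at most $\theta^2$.

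Since $e(A)=\min_y\int_A(g-y)^2$, the cost of a cut is again concave on each step. A cut of $I$ lowers the cost by
\[
\frac{(\int_{I'}g)^2}{\lambda(I')}+\frac{(\int_{I''}g)^2}{\lambda(I'')}-\frac{(\int_Ig)^2}{\lambda(I)} .
\]
Let $I$ extend from the start of the $j$-th step to $1$. The spike has integral $\sqrt\eta$, so as $\eta\to0$ this gain converges to the gain for $f$, uniformly in the cut point. As $\theta\to0$, the restriction of $\theta^{-j}f$ to $I$ converges to the indicator of the $j$-th step, whose only optimal cut is the end of that step. So if we choose first $\theta$ and then $\eta$ small, the heuristic removes the steps of $f$ one at a time. The last stratum contains $[1/4,1]$, and its cost exceeds $1/2$. The ratio is at least $1/(2\theta^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exactly one of the four variants of the heuristic in \cite{GSZ25} competes with the optimal stratification for all models and encoders. It uses optimal allocation and optimal cuts, and it needs exactly $3k-4$ strata to compete with $k$ intervals. The two cutting rules behave alike in the experiment of \cite{GSZ25}, but their worst cases are very different. Ordering the latent variable by the surrogate takes no further model runs, and it lowers the worst-case variance ratio for the surrogate from order $k^4$ to a constant.

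The analysis has limitations. The numerical constants are large, and we have not tried to optimize them, so the best constant for monotone models remains open. We have assumed that costs and stratum probabilities are computed exactly, and we have ignored the rounding of sample sizes. Finally, the multifidelity version of the heuristic multiplies each cost by a function of the correlation within the stratum. The determinant formula behind Lemma~\ref{lem:basic} is then lost, and we do not know whether a similar threshold exists.

\end{document}
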